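# The Cost of Approximate Rigid Structure Alignment: From Near-Linear to Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequence-independent structure alignment can be modeled as the minimization, over rigid movements, of the root mean-squared deviation (rmsd) of the $k$ atoms of one structure that lie closest to the other. We study the cost of solving this problem globally, up to a factor $1+\varepsilon$ in the rmsd and a loss of $\varepsilon k$ matched atoms. Suppose that $k$ is a fixed fraction of the number $n$ of atoms and that the running time is polynomial in $1/\varepsilon$. For arbitrary point sets nearly cubic time suffices, and we prove that the exponent 3 is optimal under the randomized Strong Exponential Time Hypothesis. For structures with separated atoms, bounded optimal rmsd and diameter at most $n^\nu$, $1/3<\nu\le 2/3$, we prove under the same hypothesis that the optimal exponent is $3\nu$. Globular structures with separated atoms are aligned in near-linear time, whatever their rmsd. The lower bounds hold for every constant approximation factor, and exclude exponents below $9/4$ for connected molecules. For $2/3<\nu<2$ the bounds do not match. The algorithms are randomized, and their interest is theoretical.

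**Key words:** Structural alignment, Low Order-Value Optimization, Global optimization, Fine-grained complexity, Sparse Fourier transform.

## 1 Introduction

Two molecules are usually compared by moving one of them onto the other and measuring the distances that remain. When the atoms are paired in advance, the best rigid movement is the solution of a Procrustes problem [14]. When nothing is known about the pairing, as happens for binding sites, cofactors and complexes, the movement and the pairing must be found together.

Andreani, Martínez, Martínez and Yano [2] proposed to minimize the sum of the $k$ smallest squared distances from the atoms of the first structure to the second structure. They proved that a Gauss-Newton method converges to critical points of this function, and they identified the abundance of local minimizers as the remaining obstacle. In one of their binding-site experiments, 10000 random initial points failed to find the known solution.

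We ask how much it costs to overcome this obstacle. The answer depends on the shape of the structures. Over a range of shapes that goes from globules to open coils, the cost is governed by the cube of the diameter.

### 1.1 Earlier Work

Kolodny and Linial [16] approximate order-preserving scores of globular proteins, with additive error $\varepsilon$, in time $O(n^{10}/\varepsilon^6)$. Recent exact algorithms for a sequential bottleneck model take time $O(n^{13}\log n)$ [20]. Without order constraints, two approaches have polynomial worst-case guarantees.

1. *Enumeration of triples.* Three pairs of atoms approximately determine a movement [8, 13]. If the triple in the first structure is chosen at random [11], about $n^3$ candidates remain.

2. *Enumeration of movements.* For structures of diameter $D$, a grid of movements at atomic resolution has about $D^6$ points, and fast Fourier transforms evaluate a correlation score on all of them [4, 15]. This gives additive error, in about quadratic time for globular structures.

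Branch-and-bound methods certify global optimality for the trimmed function [21], but do not improve these worst-case bounds. Frequency marching has guarantees under assumptions on the landscape [17]. For translations alone, approximation algorithms for the sum of nearest-neighbor distances are given in [9], and conditional lower bounds for the Hausdorff distance in [5]. We know of no published matching upper and lower exponents for the problem of [2].

### 1.2 Results

We accept a movement under which $\lfloor(1-\varepsilon)k\rfloor$ atoms have an rmsd at most $1+\varepsilon$ times the optimal rmsd for $k$ atoms. Table 1 gives the exponents of $n$ when $k$ is a fixed fraction of $n$ and the dependence on $1/\varepsilon$ is polynomial. The lower bounds assume the Strong Exponential Time Hypothesis (SETH) for randomized algorithms.

| Structures | Upper bound | Lower bound |
|---|---|---|
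| Separated atoms, diameter $O(n^{1/3})$ | $1$ | |
| Separated atoms, bounded optimal rmsd, diameter $\le n^\nu$, $1/3<\nu\le2/3$ | $3\nu$ | $3\nu$ |
| The same, with $2/3<\nu<2$ | $\min\{3\nu,3\}$ | $3/2+3\nu/4$ |
| Arbitrary point sets | $3$ | $3$ |

Table 1: Exponents of approximate rigid alignment.

The cubic upper bound is a routine combination of ideas from [8, 11]. Our contributions are the lower bounds and the algorithm with relative error that attains $3\nu$. The lower bounds hold even if 90% of the atoms of both structures are to be matched, which is the regime used in [2].

In Section 2 we state the problem and give the cubic algorithm. In Section 3 we prove the lower bounds. In Section 4 we develop a Fourier method that finds a good translation for a random rotation in polylogarithmic expected time. In Section 5 we use it to obtain the matching alignment algorithm. Section 6 contains final remarks.

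**Notation.**

$\|\cdot\|$ is the Euclidean, operator or $L^2$ norm, and $\|\cdot\|_F$ is the Frobenius norm.
$[x]$ is the point of $\mathbb Z^3$ nearest to $x$, with ties broken toward zero.
$dR$ is the Haar probability measure on $SO(3)$.
$C$ and $c$ are suitably large and small positive absolute constants, which may change from line to line.
Auxiliary symbols are local to each section.

## 2 Mathematical Formulation

Let $A=\{A_1,\dots,A_{n_A}\}$ and $B=\{B_1,\dots,B_{n_B}\}$ be subsets of $\mathbb R^3$. Let $n=n_A+n_B$, $1\le k\le n_A$ and $\sigma=n/k$. A *movement* $T$ is an orientation-preserving isometry. Its *residuals* are
$$d_i(T)=\min_j\|T(A_i)-B_j\|.$$
We denote by $r_k(T)$ the root mean square of the $k$ smallest residuals, with $r_0=0$. Thus $k\,r_k^2$ is the function of [2] without internal rotations. Put $r^*=\min_T r_k(T)$. For $0<\varepsilon\le1/4$, we say that $T$ is *$\varepsilon$-optimal* if
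$$r_{\lfloor(1-\varepsilon)k\rfloor}(T)\le(1+\varepsilon)r^*.$$

A structure is *separated* if distinct atoms are at distance at least 1. A subset of $\mathbb Z^3$ is *connected* if the pairs at distance 1 form a connected graph on it.

Running times count real arithmetic operations, comparisons, elementary functions, roundings of numbers of polynomial size, and random draws. We use two standard tools. The least-squares movement for three given pairs (the *Procrustes fit*) is computed in constant time [14]. After $O(n\log n)$ preprocessing, the distance from a point to $B$ can be computed within a factor $1+\varepsilon$ in time $\varepsilon^{-O(1)}\log n$ [3].

**Lemma 1.** *Let $\alpha=k/n_A$, $\eta=\varepsilon\alpha/10$ and $m=\lceil C\eta^{-2}\log n\rceil$. Draw $m$ atoms of $A$ uniformly and independently. Let $\hat r(T)$ be the root mean square of the $\lfloor(\alpha-\eta)m\rfloor$ smallest residuals in the sample. With probability at least $0.99$, every $T$ satisfies*
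$$r_{\lfloor(1-\varepsilon)k\rfloor}(T)\le(1+\varepsilon)\hat r(T),\qquad \hat r(T)\le(1+\varepsilon)r_k(T).$$

*Proof.* A family of $s$ polynomials of bounded degree in a bounded number of variables has $O(s^{O(1)})$ sign patterns [19]. Applied to $\|T(A_i)-B_j\|^2-\tau$, this shows that there are $n^{O(1)}$ sets of the form $\{i: d_i(T)^2\le\tau\}$. By Hoeffding's inequality, with probability $0.99$ the distribution functions of the squared residuals in $A$ and in the sample differ by at most $\eta$, for all $T$.

Fix $T$. Let $Q,\hat Q$ be the two quantile functions, and let $\mu(x),\hat\mu(x)$ be their means over $[0,x]$. These means are nondecreasing in $x$. From $\hat Q(x)\le Q(x+\eta)$ we get $x\hat\mu(x)\le(x+\eta)\mu(x+\eta)$, and the same holds with $\mu$ and $\hat\mu$ exchanged. The assertions follow because
$$r_k^2=\mu(\alpha),\qquad \hat\mu(\alpha-2\eta)\le\hat r^2\le\hat\mu(\alpha-\eta),\qquad r_{\lfloor(1-\varepsilon)k\rfloor}^2\le\mu(\alpha-3\eta).\qquad\square$$

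For a nonempty $B'\subset B$, let $\hat r'$ be the function $\hat r$ computed with distances to $B'$.

**Algorithm TRIPLES**

For each triple $(a_1,a_2,a_3)$ of sampled atoms and each triple of atoms of $B'$, repetitions allowed, execute Steps 1 and 2.

**Step 1.** Compute their Procrustes fit $T_0$ and a number $s\in[\hat r'(T_0),2\hat r'(T_0)]$. If $s=0$, return $T_0$.

**Step 2.** Place a grid of spacing $c\varepsilon s/\sqrt m$ in the ball of radius $C\sqrt m\,s$ around each $T_0(a_i)$. Compute the Procrustes fit of $(a_1,a_2,a_3)$ to every triple of grid points.

**Step 3.** Evaluate $\hat r'$ within a factor $1+\varepsilon$ at all the fits, and return the best one.

**Lemma 2.** *In time $|B'|^3(m\log n/\varepsilon)^{O(1)}$, Algorithm* **TRIPLES** *returns a movement with $\hat r'\le(1+\varepsilon)^2\min\hat r'$.*

*Proof.* Let $T'$ be a minimizer, let $r=\hat r'(T')$, and let $S$ be the set of sampled atoms counted in this value. Choose $a_1,a_2\in S$ at maximal distance, and $a_3\in S$ farthest from their line.

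We claim that two movements that differ by at most $\delta$ at these three points differ by at most $13\delta$ on $S$. Let $N$ be the difference of their rotation matrices. Write $a\in S$ as $a_1+\lambda(a_2-a_1)+y$, with $y\perp a_2-a_1$. Then $|\lambda|\le1$ and $\|y\|\le\|y_3\|\le\|a_2-a_1\|$, where $y_3$ corresponds to $a_3$. Moreover, $\|N(a_2-a_1)\|\le2\delta$ and $\|Ny_3\|\le4\delta$. If $y_3=0$, then $y=0$. Otherwise, since rotations preserve cross products, $N$ maps the unit normal of the triangle to a vector of norm at most $6\delta/\|y_3\|$. In both cases $\|Ny\|\le10\delta$, which proves the claim.

Consider the triple of partners of $a_1,a_2,a_3$ under $T'$. Their residuals are at most $\sqrt m\,r$, so $T_0$ differs from $T'$ by at most $C\sqrt m\,r$ on $S$. Hence $r\le s\le C\sqrt m\,r$. Some triple of grid points is then so close to $(T'(a_i))_i$ that its fit differs from $T'$ by at most $\varepsilon r$ on $S$. This fit has $\hat r'\le(1+\varepsilon)r$. Finally, each grid has $(m/\varepsilon)^{O(1)}$ points. □

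Taking $B'=B$ and rescaling $\varepsilon$, we obtain the following result.

**Theorem 1.** *For arbitrary $A$ and $B$, an $\varepsilon$-optimal movement can be found with probability at least $0.9$ in time $n^3(\sigma\log n/\varepsilon)^{O(1)}$.*

## 3 Lower Bounds

We use SETH [10] in its randomized form: for every $\delta>0$ there is a $q$ such that satisfiability of $q$-CNF formulas with $v$ variables cannot be decided, with bounded error, in time $O(2^{(1-\delta)v})$. Our reduction builds structures with integer coordinates of $O(v)$ bits, so it applies in whichever machine model SETH is assumed. Define
$$\phi(\nu)=\min\Big\{3\nu,\ \frac32+\frac{3\nu}4,\ 3\Big\}.$$

The idea is that a tiny rotation acts on distant parts of a structure as a different translation of each part. Thus many parts can inspect the same six parameters, and each can test one clause. Truth values are stored by Chinese remaindering, a device used in other reductions from SETH, such as [6].

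**Theorem 2.** *Assume SETH. Let $\nu>1/3$, $\phi_0<\phi(\nu)$ and $\theta\ge1$ be constants. No algorithm with running time $O(n^{\phi_0}\varepsilon^{-O(1)})$ returns, with probability at least $2/3$, a movement satisfying*
$$r_{\lfloor(1-\varepsilon)k\rfloor}(T)\le\theta r^*.\tag{1}$$
*This holds even if $A,B\subset\mathbb Z^3$ have diameter at most $n^\nu$, $k\ge0.9\max\{n_A,n_B\}$ and $r^*\le1$. If $\nu\le1$, the structures may also be required to be connected.*

*Proof.* Choose a rational $\nu'$ with $1/3<\nu'<\min\{\nu,2\}$ and $\phi(\nu')>\phi_0$. If $\nu'\le2/3$, put $u=1$ and $h=3\nu'-1$. Otherwise, put $u=1/\nu'-1/2$ and $h=1$. With $E=1+2u+2h+\min\{u,h\}$, we have
$$\frac{1+h}{1+2u}=\nu',\qquad\frac{E}{1+2u}=\phi(\nu').\tag{2}$$
Consider a $q$-CNF formula with $v$ variables, $v$ large, without repeated or tautological clauses. Put $W=2^{v/E}$, $U=W^u$ and $V=W^h$. Then $U,V\le W$, and at least one of them equals $W$.

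*Encoding of assignments.* We encode assignments by pairs $(t,w)\in\mathbb Z^3\times\mathbb Z^3$. To the coordinates $t_1,t_2,t_3,w_1,w_2,w_3$ we assign the *ranges*
$$U,\quad U,\quad W,\quad V,\quad V,\quad\min\{U,V\},$$
whose product is $2^v$. Distribute the variables among the coordinates, giving at most $1+\log_2(\text{range})$ to each. Split each of the six groups into as few blocks as possible of at most $b=\lceil\sqrt v\rceil$ variables. Give each block its own prime $p\in(2^b,2^{b+1})$. A residue modulo $p$ determines, by its last bits, an assignment of that block.

Each prime has an index $i(p)$ and a vector $g(p)$, given by the coordinate of its block:

| Coordinate | $t_i$ | $w_1$ | $w_2$ | $w_3$ |
|---|---|---|---|---|
| $i(p)$ | $i$ | $3$ | $3$ | $2$ |
| $g(p)$ | $0$ | $(0,1,0)$ | $(-1,0,0)$ | $(1,0,0)$ |

The pair $(t,w)$ *encodes* the assignment given by the residues
$$(t+w\times g(p))_{i(p)}\bmod p.$$
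The four expressions that occur are $t_i$, $t_3+w_1$, $t_3+w_2$ and $t_2+w_3$. Applying the Chinese remainder theorem first to $t$ and then to $w$, we see that every assignment has an encoding in which each coordinate is bounded by $2^{O(\sqrt v)}$ times its range.

Let $P_j$ be the product of the primes whose blocks meet clause $j$. Choose $x_j\in\mathbb Z^2\times\{0\}$ with $x_j\equiv g(p)\pmod p$ for all $p\mid P_j$. Adding multiples of $(P_j,0,0)$, we make the $x_j$ distinct from each other and from the three *anchor positions*
$$(0,0,0),\qquad(1,0,0),\qquad(3,1,0),$$
keeping $\|x_j\|\le2^{O(\sqrt v)}$. Let $N_j$ be the set of $y\in\mathbb Z^3$ whose residues $y_{i(p)}\bmod p$, for $p\mid P_j$, describe an assignment that violates clause $j$. It is a nonempty union of classes modulo $P_j\mathbb Z^3$, and
$$(t,w)\text{ satisfies clause }j\iff t+w\times x_j\notin N_j.\tag{3}$$

Fix an integer $Z=2^{O(\sqrt v)}$ that exceeds $2^{\sqrt v}$, the number of clauses, every $P_j$, every $\|x_j\|$, and the factor by which the encodings exceed their ranges.

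*The structures.* Put
$$\mathrm{Box}(s)=\mathbb Z^3\cap\big([-sU,sU]^2\times[-sW,sW]\big),\qquad\Lambda=\lceil Z^{16}VW\rceil.$$
Each structure has one *part* for each anchor position $x$ and for each $x=x_j$. The part is the following set, translated by $\Lambda x$.

| | In $A$ | In $B$ |
|---|---|---|
| Anchor | $\mathrm{Box}(Z^4)$ | $\mathrm{Box}(Z^4+Z^3)$ |
| Clause $j$ | $\mathrm{Box}(Z^2)\setminus(2\mathbb Z^3\setminus2P_j\mathbb Z^3)$ | $\mathrm{Box}(Z^3)\setminus2N_j$ |

Let $k$ be the total number of atoms in the parts of $A$, and let $\varepsilon=Z^{-13}$.

Each part is connected, because only points of $2\mathbb Z^3$ were removed from a box. If $\nu\le1$, we join the parts of each structure by lattice paths, and call the new atoms *links*. In this case $h<2u$ by (2), so the number of links is $O(Z^2\Lambda)=o(U^2W)$.

The anchors have $\Theta(Z^{12}U^2W)$ atoms and the clause parts have $O(Z^{10}U^2W)$ atoms in total. Hence $n_A$ and $n_B$ are both $(1+o(1))k$. The identity movement shows that $r^*\le1$. By (2), the diameters are $n^{\nu'+o(1)}$ and
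$$2^v=n^{\phi(\nu')+o(1)},\qquad1/\varepsilon=n^{o(1)}.\tag{4}$$

Let $R_\omega$ be the rotation by the angle $\|\omega\|\le1$ around $\omega$. Every atom $y$ of the part at $\Lambda x$ satisfies
$$R_\omega y=y+\Lambda\omega\times x+O\big(\|\omega\|Z^4W+\|\omega\|^2\Lambda(1+\|x\|)\big).\tag{5}$$

*A satisfying assignment gives a small rmsd.* Let $(t,w)$ be an encoding of a satisfying assignment, bounded as above. Take $T(y)=R_\omega y+2t$ with $\omega=2w/\Lambda$. Since $\|\omega\|=O(ZV/\Lambda)$, equation (5) shows that the part at $\Lambda x$ is translated by $2(t+w\times x)$, up to an error $O(Z^{-11})$.

The third coordinate of $x$ is zero, so this translation lies in $\mathrm{Box}(6Z^2)$. Each box of $A$ therefore stays inside the corresponding box of $B$. In clause part $j$, atoms outside $2\mathbb Z^3$ stay outside $2\mathbb Z^3$, and atoms of $2P_j\mathbb Z^3$ avoid $2N_j$ by (3). Consequently, $r^*=O(Z^{-11})$.

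*A small rmsd gives a satisfying assignment.* Suppose that the formula is satisfiable and that $T$ satisfies (1). Put $\rho=Z^{-2}$. Call an atom of a part of $A$ *matched* if its image is within $\rho$ of an atom of a part of $B$. By Markov's inequality, at most $\varepsilon k$ of the residuals counted in (1) exceed $\rho$. Each atom of $B$ is within $\rho$ of at most one image. Allowing for the links of both structures, we find that
$$\text{only }o(U^2W)\text{ atoms of the parts of }A\text{ are unmatched.}\tag{6}$$

The clause parts of $B$ are too small to absorb an anchor of $A$. So $T$ takes each anchor center to within $O(Z^4W)$ of an anchor center. The distances $\Lambda$, $\sqrt5\Lambda$, $\sqrt{10}\Lambda$ between the centers are distinct, so it must be the same center. Hence $T(y)=R_\omega y+t'$, with
$$\|t'\|=O(Z^4W),\qquad\|\omega\|=O(Z^4W/\Lambda).\tag{7}$$
In particular, all atoms move by $o(\Lambda)$, and a part can be matched only to its own counterpart.

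We claim that
$$\|\omega\|Z^4W=O(\rho).\tag{8}$$
If $V=W$, this follows from (7). If $U=W$, an anchor is a cube with rows of $\ell\ge Z^4W$ atoms. By (6), in each coordinate direction some row has at least half of its atoms matched. Along this row, each coordinate of $T(y)-y$ is an arithmetic progression whose difference $d$ is an entry of $R_\omega-I$. By (7), $|d|\le\rho$. If $d\ne0$, the number of terms within $\rho$ of an integer is at most
$$(\ell|d|+2)(2\rho/|d|+1)\le3\rho\ell+6\rho/|d|.$$
This number is at least $\ell/2$, so $|d|\le24\rho/\ell$. The argument covers all nine entries and proves (8).

By (7) and (8), $\|\omega\|^2\Lambda=O(\rho)$. Put $w'=\Lambda\omega$. By (5), the part at $\Lambda x$ is translated by $t'+w'\times x$, up to $O(\rho(1+\|x\|))$. Each anchor has a matched atom. Therefore $t'$, $w'_3$, $w'_2$ and $w'_1-3w'_2$ are within $O(\rho)$ of integer values. It follows that clause part $j$ is translated, up to $O(1/Z)$, by the integer vector
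$$s_j=[t']+[w']\times x_j.$$

If $s_j\notin2\mathbb Z^3$, the points $a\in\mathrm{Box}(Z^2)$ with $a+s_j\in2N_j$ are atoms of this part and are unmatched. If $s_j\in2N_j$, its atoms in $2P_j\mathbb Z^3$ are unmatched. In either case, all the points of the box in some class modulo $2P_j\mathbb Z^3$ are unmatched atoms. There are at least $U^2W$ of them, contrary to (6). Thus $s_j=2y_j$ with $y_j\in\mathbb Z^3\setminus N_j$, for every $j$.

All our primes are odd, so there is a pair $(t,w)$ with $2t\equiv[t']$ and $2w\equiv[w']$ modulo each of them. Then $t+w\times x_j\equiv y_j\pmod{P_j}$. By (3), this pair encodes a satisfying assignment.

*Conclusion.* We build the structures in time $n^{1+o(1)}$, run the supposed algorithm, decode its output and check the resulting assignment. By (4), this decides satisfiability in time $2^{(1-\delta+o(1))v}$, where
$$\delta=1-\max\{1,\phi_0\}/\phi(\nu')>0$$
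does not depend on $q$. This contradicts SETH. □

## 4 Finding Translations for Many Rotations

To reach time $D^3$ we can afford to visit all the rotations of a grid, but only polylogarithmic work for each one. Some rotations, such as those that align two crystals, have very many good translations. We show that, in a suitable sense, such rotations are rare.

### 4.1 An Average over Rotations

Let $p$ be a finitely supported probability distribution on $\mathbb Z^3$. Define
$$m_s=\sum_{\lfloor\|\xi\|\rfloor=s}p(\xi),\qquad\beta(\xi)=\frac{p(\xi)\|\xi\|}{m_{\lfloor\|\xi\|\rfloor}},$$
with $\beta=0$ outside the support of $p$. Let $\prec$ order $\mathbb Z^3$ by increasing $\beta$, with ties broken lexicographically.

**Lemma 3.** *Let $q$ be a probability density on $\mathbb R^3$. Let $\alpha_R:\mathbb Z^3\to[0,\infty)$ be measurable in $R$ and satisfy $\alpha_R([x])\le q(Rx)$ for all $R$ and $x$. Then, for every $\zeta\in\mathbb Z^3$,*
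$$\int\sum_{\substack{\xi_1+\xi_2=\zeta\\ \xi_1\prec\xi_3}}p(\xi_1)\,\alpha_R(\xi_2)\,\alpha_R(\xi_3)\,|\det(\xi_1,\xi_2,\xi_3)|\,dR\le C.$$

*Proof.* By multilinearity, $\det(\xi_1,\xi_2,\xi_3)$ is the mean of $\det(x_1,x_2,x_3)$ over the unit cubes centered at the $\xi_i$. Let $\varphi$ be the indicator of $\zeta+[-1,1]^3$. The left-hand side is at most the integral of
$$p([x_1])\,q(Rx_2)\,q(Rx_3)\,|\det(x_1,x_2,x_3)|\,\varphi(x_1+x_2)$$
over all $R,x_1,x_2,x_3$ with $[x_1]\ne0$ and $\beta([x_1])\le\beta([x_3])$.

Put $m(r)=\sum_{|s-r|\le2}m_s$, so that $\int m\le4$. If $\|x\|=r$ and $[x]\ne0$, then $r/2\le\|[x]\|\le2r$. For such $x$, and for all $r>0$, we get
$$p([x])\le\frac{2\beta([x])\,m(r)}{r},\qquad\int_{S^2}\beta([r\omega])\,r\,d\omega\le60.\tag{9}$$
For the second inequality, observe that a sphere meets each unit cube in area at most 6, and that the centers of these cubes have at most five values of $\lfloor\|\xi\|\rfloor$.

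Substitute $y_2=Rx_2$ and $y_3=Rx_3$. Since $q$ has integral 1, it suffices to bound the remaining integral for fixed independent vectors $y_2,y_3$. Under Haar measure, $x_3$ is uniform on a sphere. Given $x_3$, the point $x_2=x_2(\vartheta)$ is uniform on a circle, with $x_2'(\vartheta)=x_3\times x_2/\|x_3\|$.

Write $x_1=r\omega$. For fixed $r$ and $x_3$, the map $(\omega,\vartheta)\mapsto r\omega+x_2(\vartheta)$ has Jacobian
$$r^2|\omega\cdot x_2'|=r\,|\det(x_1,x_2,x_3)|/\|x_3\|.$$
A point off the axis of the circle has at most two preimages. By the area formula,
$$\iint r\,|\det(x_1,x_2,x_3)|\,\varphi(x_1+x_2)\,d\omega\,d\vartheta\le16\|x_3\|.$$
Now use the first inequality of (9) and the restriction $\beta([x_1])\le\beta([x_3])$. The integral over $x_1$ and $\vartheta$ is at most $C\beta([x_3])\|x_3\|$. By the second inequality of (9), its mean over $x_3$ is bounded. □

### 4.2 The Translation Search

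Let $M\ge3$, $H\ge1$ and $0<\varepsilon\le1/10$. Let $p$ be supported in the ball of radius $M$ and given as a table. We consider real trigonometric polynomials
$$F_{R,j}(t)=\sum_{p(\xi)>0}a_{R,j}(\xi)e^{it\cdot\xi},\qquad R\in SO(3),\quad j=1,\dots,J,$$
with coefficients measurable in $R$, under the following assumptions.

**A1.** Given $\xi$, one can draw in time $O(M^3)$ an auxiliary random variable $\omega$, not depending on $R$ or $j$. From it one computes, in constant time, a number $b_{R,j}(\xi,\omega)$ of modulus at most $H$ and mean $a_{R,j}(\xi)/p(\xi)$.

**A2.** There is a probability density $q$ with $|a_{R,j}([x])|\le Hq(Rx)$ for all $R,j,x$.

**A3.** $|F_{R,j}|\le2$ everywhere, and $|F_{R,j}(t)|\le\varepsilon$ if $\operatorname{dist}(t,2\pi\mathbb Z^3)\ge\varepsilon$.

A *target* for $R$ is a function $F=\sum_jc_jF_{R,j}$, with real coefficients and $\sum_j|c_j|\le1$, together with a global maximizer $t^*\in[-\pi,\pi]^3$ such that $F(t^*)>10\varepsilon$. The algorithm will not know the target. Put
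$$\Theta=\frac{HJ\log M}{\varepsilon},\qquad\gamma=\frac{\varepsilon}{3\log(HM^2/\varepsilon)},\qquad\kappa=(\gamma/H)^3.$$
Throughout, $X$ is a standard Gaussian vector in $\mathbb R^3$.

The next lemma finds coordinates in which the peak of $F$ is round. Its proof imitates the optimality condition for John's ellipsoid [12].

**Lemma 4.** *For every target, with Fourier coefficients $a(\xi)$, there is a symmetric matrix $L_*$ with eigenvalues in $(0,1)$ such that*
$$\mathbb E\,F(t^*+L_*X)\ge F(t^*)-2\varepsilon,\tag{10}$$
$$\sum_\xi a(\xi)e^{it^*\cdot\xi}e^{-\|L_*\xi\|^2/2}(L_*\xi)(L_*\xi)^T=2\gamma I.\tag{11}$$

*Proof.* For symmetric $Q$ with eigenvalues in $(0,1]$, let
$$g(Q)=\mathbb E\,F(t^*+Q^{1/2}X)=\sum_\xi a(\xi)e^{it^*\cdot\xi}e^{-\xi^TQ\xi/2}.$$
Since $g$ is bounded, $g(Q)+\gamma\log\det Q$ has a maximizer $Q$. We have $\sum|a(\xi)|\le H$, so comparison with $\varepsilon I/(HM^2)$ gives $g(Q)\ge F(t^*)-2\varepsilon$.

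Suppose that $Q$ has the eigenvalue 1, and condition on the other two components of $X$. The point $t^*+Q^{1/2}X$ is then a standard Gaussian on a line. This line meets the $\varepsilon$-balls around $2\pi\mathbb Z^3$ in intervals of length at most $2\varepsilon$, separated by gaps of at least 5. Their total probability is at most $2\varepsilon$. By A3, $g(Q)\le5\varepsilon$, which contradicts $F(t^*)>10\varepsilon$.

The maximizer is therefore interior. With $L_*=Q^{1/2}$, its first-order condition is (11). □

For a $3\times3$ matrix $Y$, define $K(Y)=(\det Y)^2e^{-\|Y\|_F^2/2}$. By Hadamard's inequality and the decay of the Gaussian factor, there is a constant $C_0\ge2$ such that
$$K(Y)\le\min\Big\{1,\ |\det Y|,\ \frac{C_0}{2\|Y\|_F}\Big\},\qquad|K(EY)-K(Y)|\le C\|E-I\|\tag{12}$$
whenever $\|E-I\|\le1/2$. Put $\Lambda=C_0/\kappa$ and $h=\kappa/20$.

The first two steps of the following algorithm do not depend on $R$. Step 3 is a weighted version of the search for large Fourier coefficients in [1, 7, 18].

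**Algorithm TRIAL**

**Step 1.** Draw $j_1,j_2,j_3$ uniformly from $\{1,\dots,J\}$. Draw a vector $z$ and the three columns of a matrix $S$ from $p$. Draw $Y$ uniformly from $[-\Lambda,\Lambda]^{3\times3}$. All draws are independent. Set
$$L=YS^{-1},\qquad\mathcal E=\{\zeta\in\mathbb Z^3:\|L\zeta\|\le\Lambda\}.$$
Abandon the trial if $S$ is singular, $|\det Y|<\kappa/2$, $\|L\|>2$ or $(p*p)(\mathcal E)=0$. Let $\rho$ be the convolution $p*p$ conditioned on $\mathcal E$.

**Step 2.** Compute a singular value decomposition $L=O'\operatorname{diag}(\lambda_i)O$. Let $n_i$ be the least power of two that is at least $20\Lambda/(h\kappa\lambda_i)$, and put $\Gamma=\prod_{i=1}^3\mathbb Z/n_i\mathbb Z$. Identify $\mathcal E$ with a subset of $\Gamma$ through $\zeta\mapsto[O\zeta/h]$. Choose a chain of product subgroups $0=V_0\subset V_1\subset\dots\subset V_d=\Gamma$, each of index two in the next.

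**Step 3.** Given $R$, define $G=0$ outside $\mathcal E$ and, for $\zeta\in\mathcal E$,
$$G(\zeta)=\frac{a_{R,j_3}(z)}{H^3p(z)}\sum_{\substack{\xi_1+\xi_2=\zeta\\ \xi_1\prec z}}a_{R,j_1}(\xi_1)\,a_{R,j_2}(\xi_2)\,K(L\xi_1,L\xi_2,Lz).$$
For a character $\psi$ of $V_l$, define
$$\Phi(\psi)=\sum_{\mathcal C}\frac1{\rho(\mathcal C)}\sum_{g,g'\in\mathcal C}G(g)\overline{G(g')}\,\psi(g-g'),$$
where $\mathcal C$ runs over the cosets of $V_l$ with $\rho(\mathcal C)>0$. Start from the character of $V_0$. Keep a character if the estimate of $\Phi$ described below is at least $2\kappa^2$, and in that case examine its two extensions to the next subgroup.

**Step 4.** Write each surviving character of $\Gamma$ as $\chi_s(g)=\exp(2\pi i\sum_ls_lg_l/n_l)$, with $-n_l/2<s_l\le n_l/2$. Output $t(s)+L^TX$, where
$$t(s)=O^T\big(2\pi s_l/(n_lh)\big)_{l=1}^3.$$

The map in Step 2 is injective: rounding does not merge lattice points because $h<1/2$, and the $i$-th coordinate of the image has modulus below $n_i/2$. By A1 and (12), $|G|\le\rho$.

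To estimate $\Phi$ at level $l$, draw $g$ from $\rho$, and draw $g'$ from $\rho$ conditioned on $g+V_l$. Let $\zeta$ be the lattice point identified with $g$. Split it as $\xi_1+\xi_2$ with probability proportional to $p(\xi_1)p(\xi_2)$, and draw independent auxiliary variables for $\xi_1,\xi_2,z$. Multiply the three corresponding numbers $b$ of A1 by
$$H^{-3}\,(p*p)(\mathcal E)\,\mathbf 1_{\xi_1\prec z}\,K(L\xi_1,L\xi_2,Lz).$$
The result has modulus at most 1 and mean $G(g)/\rho(g)$. Do the same for $g'$, independently. The first result times the conjugate of the second times $\psi(g-g')$ has mean $\Phi(\psi)$.

We average the real parts of $\lceil C\kappa^{-4}\log|\Gamma|\rceil$ such samples. By Hoeffding's inequality, each estimate errs by more than $\kappa^2$ with probability at most $1/(8|\Gamma|)$. Each sample costs $O(M^3)$ to draw, but it is drawn only once and serves all $R$ and $\psi$. There are fewer than $2|\Gamma|$ characters in the whole chain.

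We call a measurable set $\mathcal G\subset\mathbb R^3$ a *cell around $t^*$* if some Gaussian distribution with mean $t^*$ and largest standard deviation $s$ gives it probability at least $1/2$, and $\|t-t^*\|\le5s$ for all $t\in\mathcal G$.

**Theorem 3.** *Assume A1–A3. After randomized preprocessing in time $M^3\Theta^{O(1)}$, one can compute a list of translations for any given $R$, with the following properties.*

*(a) For an independent Haar-distributed $R$, the expected time is $\Theta^{O(1)}$.*

*(b) For every fixed $R$ and target $(F,t^*)$, there is a cell around $t^*$ on which $\|t\|\le\varepsilon$ and $F(t)\ge F(t^*)-8\varepsilon$, and the list meets this cell with probability at least $0.99$.*

*Proof.* We run $\Theta^{O(1)}$ independent trials. It suffices to show that one trial has the stated costs and succeeds with probability $\Theta^{-O(1)}$.

*Cost.* In a trial that is not abandoned, $|\det L|\ge\kappa/(2M^3)$ and $|\Gamma|\,|\det L|\le\kappa^{-O(1)}$. Hence $d=O(\log(M\Theta))$. The table of $p*p$ is computed by a fast Fourier transform. This gives the preprocessing bound.

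Fix $L$ and $j_1,j_2,j_3$. Use $K(Y)\le|\det Y|$ and Lemma 3, with $\alpha_R=\max_j|a_{R,j}|/H$. For every $g\in\Gamma$ we obtain
$$\mathbb E_{R,z}|G(g)|\le C|\det L|.$$
Each $\Phi(\psi)$ is nonnegative. By orthogonality of characters and $|G|\le\rho$, at level $l$,
$$\sum_\psi\Phi(\psi)=|V_l|\sum_{\mathcal C}\sum_{g\in\mathcal C}\frac{|G(g)|^2}{\rho(\mathcal C)}\le|V_l|\sum_{\mathcal C}\sum_{g\in\mathcal C}\frac{\rho(g)}{\rho(\mathcal C)}|G(g)|.$$
Since $\rho$ does not depend on $R$ or $z$, the expectation of this sum is at most $C|\Gamma|\,|\det L|\le\kappa^{-O(1)}$. A character that is kept either has $\Phi\ge\kappa^2$ or was badly estimated. The expected number of badly estimated characters is at most $1/4$. This proves (a).

*Success.* Fix $R$ and a target, and take $L_*$ from Lemma 4. The Cauchy-Binet formula applied to (11) gives
$$\sum_{\xi_1,\xi_2,\xi_3}a(\xi_1)a(\xi_2)a(\xi_3)\,e^{it^*\cdot(\xi_1+\xi_2+\xi_3)}K(L_*\xi_1,L_*\xi_2,L_*\xi_3)=48\gamma^3.\tag{13}$$
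Therefore $\mathbb E\,K(L_*S)\ge48\kappa$, and $K(L_*S)\ge\kappa$ with probability at least $\kappa$. In that event, (12) shows that $Y_*=L_*S$ has $\|Y_*\|_F\le\Lambda/2$ and $|\det Y_*|\ge\kappa$, so $\|Y_*^{-1}\|\le C\kappa^{-3}$. Thus, with probability $\kappa^{O(1)}$,
$$L=EL_*,\qquad\text{where }E=YY_*^{-1}\text{ and }\|E-I\|\le c\kappa.$$
Assume that this happens. Then $|\det Y|\ge\kappa/2$ and $\|L\|\le2$.

By symmetry, the terms of (13) with $\xi_1\prec\xi_3$ sum to $24\gamma^3$. Expand $a=\sum_jc_ja_{R,j}$ in this sum. Since $\sum|c_j|\le1$, some triple of indices gives a sum of modulus at least $24\gamma^3=24\kappa H^3$. Step 1 draws this triple with probability $J^{-3}$. By (12), replacing $L_*$ by $L$ changes the sum by at most $\kappa H^3$, and so does discarding the terms with $\xi_1+\xi_2\notin\mathcal E$. In particular, the trial is not abandoned, and
$$\mathbb E_z\Big|\sum_\zeta G(\zeta)e^{it^*\cdot\zeta}\Big|\ge22\kappa.$$
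The modulus is at most 1, so it is at least $10\kappa$ with probability at least $\kappa$. Assume this too.

By A3, $\|t^*\|\le\varepsilon$. Let $s_l$ be the integer nearest to $(Ot^*)_ln_lh/(2\pi)$. By the choice of $n_l$,
$$t(s)=t^*+L^Tu\quad\text{with}\quad\|u\|\le\kappa/(3\Lambda).$$
On $\mathcal E$, the character $\chi_s$ differs from $e^{it^*\cdot\zeta}$ by at most $h\|t(s)\|+\Lambda\|u\|\le\kappa$. Hence $|\sum_gG(g)\chi_s(g)|\ge9\kappa$. By the Cauchy-Schwarz inequality, at every level,
$$\Phi(\chi_s|_{V_l})=\sum_{\mathcal C}\frac{|\sum_{g\in\mathcal C}G(g)\chi_s(g)|^2}{\rho(\mathcal C)}\ge81\kappa^2.$$
So $\chi_s$ survives with probability at least $3/4$. Its output is $t^*+L_*E^T(u+X)$.

Let
$$\mathcal X=\{x:\|x\|\le5,\ F(t^*+L_*x)\ge F(t^*)-8\varepsilon\}.$$
Since $t^*$ is a global maximizer, (10) and Markov's inequality give $\Pr(X\in\mathcal X)\ge1-\frac3{25}-\frac14>\frac12$. The law of $E^T(u+X)$ is within total variation distance $1/4$ of that of $X$. The output therefore lies in the cell $t^*+L_*\mathcal X$ with probability at least $1/4$. On this cell $F>\varepsilon$ and $\|t\|\le5+\varepsilon$, so A3 gives $\|t\|\le\varepsilon$. □

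### 4.3 Reproducing Several Correlations at Once

The trimmed function is not a correlation, but it will be expressed through several correlations. We therefore need to reproduce all their values at an unknown movement. A *map* is a real function on $\mathbb R^3$ that is constant on the cubes of a regular grid.

**Lemma 5.** *Let $u,h_1,\dots,h_J$ be maps on the unit grid, of $L^2$ norm 1, supported in the ball of radius $N\ge3$ around the origin. Put*
$$\Psi_j(R,t)=\int u(x)\,h_j(R(x+t))\,dx.$$
*For $0<\eta\le1/2$, one can compute in time $N^3(J\log N/\eta)^{O(1)}$ a list of pairs with the following property. Fix $(R^*,t^*)$ with $\max_j|\Psi_j(R^*,t^*)|\ge\eta$. With probability at least $0.95$, the list contains a pair $(R,t)$ such that $\|R-R^*\|\le\eta/N$ and $t$ belongs to a cell around $t^*$ on which*
$$|\Psi_j(R,\cdot)-\Psi_j(R^*,t^*)|\le\eta\qquad\text{for all }j.$$

*Proof.* We first record a stability bound. Let $g$ be a map of norm 1 on a grid of side $\delta$. If a movement $T$ displaces the supports of $g$ and $g\circ T$ by at most $s$, then
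$$\|g\circ T-g\|^2\le Cs/\delta.\tag{14}$$
Indeed, $g(Tx)\ne g(x)$ only if both points are within $s$ of a grid face, and this region carries a fraction at most $6s/\delta$ of $\|g\|^2$.

Put $\varepsilon=\eta^2/(1000J)$ and $\varepsilon_0=c\varepsilon$. Rescale space, keeping the norms equal to 1, so that $2\pi/\delta$ is a power of two and $N\delta\in[\varepsilon_0/2,\varepsilon_0]$. With the unitary Fourier transform, Parseval's identity gives, on $[-\pi,\pi]^3$,
$$\Psi_j(R,t)=\sum_{\xi\in\mathbb Z^3}\overline{\hat u(\xi)}\,\hat h_j(R\xi)\,e^{it\cdot\xi},$$
and both sequences have $\ell^2$ norm 1. Let $M_0=1/(\varepsilon_0^2\delta)$. Define
$$a_{R,j}(\xi)=\overline{\hat u(\xi)}\,\hat h_j([R\xi])$$
if $\|\xi\|\le M_0$ and the ratio of the moduli of the two factors lies in $[\varepsilon_0,1/\varepsilon_0]$. Otherwise put $a_{R,j}(\xi)=0$. The polynomials $F_{R,j}$ so defined are real. The required values of $\hat u$ and $\hat h_j$ are tabulated by fast Fourier transforms.

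The passage from $\Psi_j$ to $F_{R,j}$ involves three errors.

1. *Rounding.* We have $\sum_\xi|\hat h_j(R\xi)-\hat h_j([R\xi])|^2\le C\varepsilon_0^2$. To see this, bound $\nabla\hat h_j$ on the unit ball around each $R\xi$ by the Sobolev inequality. These balls have bounded overlap, and the derivatives of $\hat h_j$ of orders 1, 2, 3 have $L^2$ norm at most $\varepsilon_0$.

2. *High frequencies.* Averaging (14) over the translations in $[-1/M_0,1/M_0]^3$ and using Parseval's identity gives $\sum_{\|\xi\|>M_0}|\hat u(\xi)|^2\le C\varepsilon_0^2$.

3. *Unbalanced terms.* Each has modulus at most $\varepsilon_0(|\hat u(\xi)|^2+|\hat h_j([R\xi])|^2)$.

By the Cauchy-Schwarz inequality, $|F_{R,j}-\Psi_j(R,\cdot)|\le\varepsilon$ on $[-\pi,\pi]^3$.

Add to the family the squares $F_{R,J+j}=F_{R,j}^2$. We verify A1–A3 for these $2J$ functions, with $M=2M_0$ and $H=CJ^2/\varepsilon_0^2$. Assumption A3 holds because $|\Psi_j|\le1$ and $\Psi_j$ vanishes for $\|t\|\ge2\varepsilon_0$.

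Let $p_0$ be the distribution proportional to $|\hat u|^2$ on $\|\xi\|\le M_0$, and let $p=(p_0+p_0*p_0)/2$. For $j\le J$ we have $|a_{R,j}|\le p_0/\varepsilon_0$, and we take $b=a_{R,j}/p$. For a square, draw $\omega$ with probability proportional to $p_0(\omega)p_0(\xi-\omega)$ and take
$$b=\frac{a_{R,j}(\omega)\,a_{R,j}(\xi-\omega)}{p_0(\omega)\,p_0(\xi-\omega)}\cdot\frac{(p_0*p_0)(\xi)}{p(\xi)},$$
or $b=0$ if $(p_0*p_0)(\xi)=0$. This gives A1.

Let $q_0(y)$ be the probability density proportional to $\sum_j\sum_{\|\zeta-y\|\le2}|\hat h_j(\zeta)|^2$, where $\zeta\in\mathbb Z^3$. Since $\|Rx-[R[x]]\|\le2$, we have $|a_{R,j}([x])|\le CJq_0(Rx)/\varepsilon_0$ for $j\le J$. Moreover, every finitely supported sequence $a$ satisfies
$$|(a*a)([x])|\le8\int|a([y])|\,|a([x-y])|\,dy.$$
Hence A2 holds with $q=(q_0+q_0*q_0)/2$.

Apply Theorem 3 to $C(N/\eta^2)^3$ independent Haar rotations, and stop if the time exceeds 100 times the bound on its expectation. With probability $0.99$, one of these rotations has $\|R-R^*\|\le c\eta^2/N$. By (14), $|\Psi_j(R,t^*)-\Psi_j(R^*,t^*)|\le\eta/4$. Put $v_j=F_{R,j}(t^*)$ and
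$$F=\frac1{4J}\sum_{j=1}^J\big(2v_jF_{R,j}-F_{R,j}^2\big)=\frac1{4J}\sum_{j=1}^J\big(v_j^2-(F_{R,j}-v_j)^2\big).$$
Then $(F,t^*)$ is a target, because $|v_j|\le1.1$ and $F(t^*)\ge\eta^2/(16J)>10\varepsilon$. On the cell given by Theorem 3, $|F_{R,j}-v_j|^2\le32J\varepsilon\le\eta^2/16$. Adding the errors and undoing the rescaling completes the proof. □

## 5 Alignment in Time Proportional to the Volume

Lemma 5 has additive error, whereas $r^*$ may be arbitrarily small. When $r^*$ is small, we will show that the cell is small too. The listed movement then identifies the partners of the atoms, and Algorithm **TRIPLES** can finish the work on a sample.

Let $A$ and $B$ be separated, with diameters at most $D$, where $D\ge3$. We translate them so that both contain the origin, and write $T(x)=R(x+t)$. Let $\bar r\in[1,D]$ be a known upper bound for $r^*$. The choice $\bar r=D$ is always valid. Put
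$$\lambda=\min\{\bar r,\ 1+D^3/k\},\qquad k_1=\lfloor(1-\varepsilon)k\rfloor.$$

**Algorithm ALIGN**

**Step 1.** Draw the sample of Lemma 1, with $k_1$ in place of $k$, and let $m$ be its size. Set $\eta=\varepsilon^2/16$, $J=\lceil4\sigma/\eta\rceil$ and $\rho_0=c\sqrt\varepsilon/(\sigma\sqrt m)$.

**Step 2.** For $\rho=\rho_0,2\rho_0,4\rho_0,\dots$, up to the first value that is at least $\bar r$, execute Steps 3 and 4.

**Step 3.** Set $\Delta=2\rho/\sqrt\varepsilon$, $\delta=c\eta\Delta/\sigma$ and $\tau_j=j\Delta^2/J$ for $j=1,\dots,J$. On each cube of a grid of side $\delta$, with center $x$, let $u$ be $\delta^{-3}$ times the number of atoms of $A$ in the cube, and let
$$h_j=(\tau_j-\operatorname{dist}(x,B)^2)_+.$$
Put $\Xi=\max\{1,\|u\|\,\|h_J\|/(k\Delta^2)\}$. Apply Lemma 5 to the normalized maps, with accuracy $\eta/(8\Xi)$, and save the listed movements.

**Step 4.** For each listed movement $T$, let $B'$ be the set of atoms of $B$ within distance 1 of the image of the sample. If $B'\ne\emptyset$, run Algorithm **TRIPLES** on $B'$ and save its output.

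**Step 5.** Evaluate $\hat r$ within a factor $1+\varepsilon$ at all saved movements, and return the best one.

**Theorem 4.** *Let $A$ and $B$ be separated structures of diameter at most $D$, and let $\bar r$ and $\lambda$ be as above. An $\varepsilon$-optimal movement can be found with probability at least $0.9$ in time*
$$D^3(\sigma\lambda\log D/\varepsilon)^{O(1)}.$$

*Proof.* If $k<4/\varepsilon$, then $n<4\sigma/\varepsilon$ and Theorem 1 suffices. Otherwise we run Algorithm **ALIGN**.

*Cost.* By separation, $n\le CD^3$ and $|B'|\le Cm$, and $B'$ can be read from a table of unit cubes. Also,
$$\|u\|^2\le Cn_A(1+1/\delta)^3,\qquad\|h_J\|^2\le C\Delta^4\min\{n_B\Delta^3,(D+\Delta)^3\}.$$
Since $2\rho_0\le\Delta\le4\bar r/\sqrt\varepsilon$, both $\Xi$ and $1/\delta$ are bounded by $(\sigma\lambda\log D/\varepsilon)^{O(1)}$. Lemma 5 is applied with $N=C(D+\Delta)/\delta$. The maps are filled by visiting $O((\Delta/\delta)^3)$ cubes around each atom. Together with Lemma 2, this gives the time bound.

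*What Step 3 finds.* Let $T^*=(R^*,t^*)$ be a global minimizer of $r_k$, and consider the first $\rho\ge r^*$. Define
$$S_\tau(T)=\sum_i(\tau-d_i(T)^2)_+,$$
and let $f(T)$ be the sum of the $k$ smallest numbers $\min\{d_i(T)^2,\Delta^2\}$. Then
$$f(T)=\max_{0\le\tau\le\Delta^2}\{k\tau-S_\tau(T)\}.\tag{15}$$
Indeed, the expression in braces is concave in $\tau$, and it attains its maximum $f(T)$ at the $k$-th smallest of these numbers. It is $n_A$-Lipschitz in $\tau$, so restricting $\tau$ to $\tau_1,\dots,\tau_J$ changes the maximum by at most $\eta k\Delta^2/4$.

The function $(\tau_j-\operatorname{dist}(\cdot,B)^2)_+$ is $2\Delta$-Lipschitz. Hence, for every $T$,
$$\Big|\int u(x)h_j(Tx)\,dx-S_{\tau_j}(T)\Big|\le Cn_A\Delta\delta\le\eta k\Delta^2/8.$$
Since $r^*\le\Delta/2$, we have $S_{\Delta^2}(T^*)\ge3k\Delta^2/4$, so $T^*$ satisfies the hypothesis of Lemma 5. With probability $0.95$, Step 3 saves a movement $T=(R,t)$, with $R$ as in that lemma and $t$ in a cell $\mathcal G$ around $t^*$, such that
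$$|S_{\tau_j}(R,t')-S_{\tau_j}(T^*)|\le\eta k\Delta^2/2\qquad\text{for all }j\text{ and all }t'\in\mathcal G.\tag{16}$$
Assume that this happens and that the conclusion of Lemma 1 holds. We show that some saved movement has $\hat r\le(1+\varepsilon)^3r^*$.

*Case 1: $r^*>\rho_0$.* Here $\rho<2r^*$, so $\eta\Delta^2\le\varepsilon(r^*)^2$. By (15) and (16),
$$f(T)\le f(T^*)+\eta k\Delta^2\le(1+\varepsilon)k(r^*)^2\le\varepsilon k\Delta^2.$$
Thus at most $\varepsilon k$ terms of $f(T)$ are equal to $\Delta^2$, and its $k_1$ smallest terms are true squared residuals. It follows that $r_{k_1}(T)^2\le(1+\varepsilon)(r^*)^2$. By Lemma 1, $\hat r(T)\le(1+\varepsilon)^2r^*$.

*Case 2: $r^*\le\rho_0$.* Here $\rho=\rho_0$, so $\sigma\Delta$ is below a small constant of our choice. By (16), $S_{\Delta^2}(R,t')\ge k\Delta^2/2$ on $\mathcal G$. Therefore, for each $t'\in\mathcal G$, at least $k/2$ atoms are taken to within $\Delta$ of $B$.

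Draw $t'$ from the Gaussian distribution associated with $\mathcal G$, and let $s$ be its largest standard deviation. Conditionally on the other two components, the image of each atom moves on a line with standard deviation $s$. Since $B$ is separated, this line meets the $\Delta$-neighborhood of $B$ in intervals of length at most $2\Delta$, with gaps of at least $1/2$. Their total probability is at most $C\Delta(1+1/s)$. Taking expectations,
$$k/4\le Cn_A\Delta(1+1/s).$$
This forces $s\le1/100$, and so $\|t-t^*\|\le1/20$. The bound on $\|R-R^*\|$ contributes a displacement $O(\delta)$. Hence $T$ and $T^*$ differ by at most $1/10$ at every atom of $A$.

By Lemma 1, $\hat r(T^*)\le(1+\varepsilon)r^*$. The residuals counted in $\hat r(T^*)$ are then at most $2\sqrt m\,\rho_0\le1/10$. Their partners belong to the set $B'$ formed from $T$ in Step 4, so $\hat r'(T^*)=\hat r(T^*)$. By Lemma 2, Step 4 saves a movement with $\hat r\le\hat r'\le(1+\varepsilon)^3r^*$.

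In both cases, Step 5 returns a movement with $\hat r\le(1+\varepsilon)^4r^*$. By Lemma 1, its best $\lfloor(1-\varepsilon)k_1\rfloor\ge(1-3\varepsilon)k$ atoms have rmsd at most $(1+\varepsilon)^5r^*$. Replacing $\varepsilon$ by $\varepsilon/10$ completes the proof. □

Theorems 1, 2 and 4 together determine the exponents announced in the Introduction.

**Corollary 1.** *Assume SETH. Consider instances with $k\ge0.9\max\{n_A,n_B\}$, and randomized algorithms that find an $\varepsilon$-optimal movement in time $O(n^{\phi_0}\varepsilon^{-O(1)})$. For arbitrary point sets, the infimum of the attainable exponents $\phi_0$ is $3$. For separated structures with $r^*\le\bar r$ and diameter at most $n^\nu$, where $\bar r\ge1$ and $1/3<\nu\le2/3$ are fixed, it is $3\nu$.*

For globular structures neither a bound on the rmsd nor comparable sizes are needed. This covers the search for a compact binding site inside a much larger protein.

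**Corollary 2.** *Let $A$ and $B$ be separated, with $n_A\le n_B$, $k=\Omega(n_A)$, and diameters $O(n_A^{1/3})$ and $O(n_B^{1/3})$. An $\varepsilon$-optimal movement can be found with probability at least $0.9$ in time $n(\log n/\varepsilon)^{O(1)}$.*

*Proof.* Let $D_A=\max\{3,\operatorname{diam}A\}=\Theta(n_A^{1/3})$. Since $r^*\le D_A$, an optimal movement $T^*$ takes some atom to within $D_A$ of $B$. All nearest neighbors of $T^*(A)$ therefore lie within $3D_A$ of $T^*(A_1)$.

Divide space into cubes of side $3D_A$. These neighbors lie in one block of $3\times3\times3$ cubes. There are $O(n_B/n_A)$ blocks that meet $B$, and each contains $O(n_A)$ atoms. Apply Theorem 4 to $A$ and each block, with $\bar r=D=CD_A$, so that $\sigma$ and $\lambda$ are bounded. Compare the outputs by approximate nearest-neighbor queries, and rescale $\varepsilon$. □

## 6 Concluding Remarks

The number of local minimizers does not by itself decide the cost of structure alignment. Globular structures with separated atoms can be aligned almost optimally in near-linear time. For spread-out structures, distant parts respond separately to a small rotation, and this is enough to simulate satisfiability. Under SETH, no choice of initial points, branching rule or local method can then improve the exponents of Corollary 1 while keeping a worst-case guarantee with polynomial dependence on $1/\varepsilon$.

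The hard structures of Section 3 are artificial, and nothing is claimed about the difficulty of typical proteins. The powers of $\log n$ and $1/\varepsilon$ in Theorem 4 are very large, and we have not implemented the algorithm or analyzed its rounding errors.

Three questions remain open. We do not know the optimal exponent for $2/3<\nu<2$. For connected molecules in particular, we have only placed it between $9/4$ and $3$. We do not know whether the loss of $\varepsilon k$ atoms can be avoided at the same cost. Finally, the model of [2] also admits internal rotations, which we have not treated.
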